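# Mean-Preserving Regions: Convex Cores and Their Cost in Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-preserving interval of De Leon, Prado and Sansó retains a prescribed probability $c$ without moving the mean or increasing any convex expectation. We determine how far this property extends to $\mathbb R^d$ and what it costs. Call a set with the property a *core*. Every distribution with a density and a finite mean has a compact convex core of every content $c\in(0,1)$. It is obtained by minimizing a check loss over convex residuals.

For log-concave distributions, every set of probability at least $p_c=1-\eta$ contains a core of content $c$, where $\eta\in(0,1-c)$ solves $\eta^\eta=(\eta+c)^{\eta+c}$. Hence some convex core is no larger than the highest-density region of content $p_c$. This level is exact. For any lower level and any constant, there is a log-concave law whose mean-preserving sets of content $c$ all exceed the highest-density volume at that level by that factor. At equal content, the worst log-concave volume ratio is $\exp\{\Theta(\sqrt d)\}$, with upper and lower constants whose ratio tends to one as $c\uparrow1$. For $d\ge2$, a family of closed convex sets that supplies a core for every density must approximate every convex body, and it admits no distribution-free scan calibration.

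## 1 Introduction

Truncating a distribution to a region of given probability usually moves its mean. On the line the shift can be avoided. De Leon, Prado and Sansó (2026) showed that the residual-product loss of Pouplin et al. (2024) selects the interval of content $c$ whose conditional mean is the population mean. They called it the mean-preserving interval (MPI). They observed that its conditional law is smaller than the population law in convex order, and that the intervals are nested in $c$. A linear tilt of the loss produces the other intervals of content $c$, the mean-tilted intervals (MTIs). A scan statistic then turns the shortest sample window into a tolerance interval.

These arguments rely on the order of the real line. An interval has two endpoints, the content and mean equations determine both, and convex order follows automatically. In $\mathbb R^d$, mean preservation consists of $d$ equations, whereas convex order imposes infinitely many further inequalities. It is therefore unclear whether a bounded convex region can satisfy them all. It is also unclear how much volume such a region, or even a merely mean-preserving one, must add to a highest-density region.

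Earlier work covers parts of the question. On the line, a quantile window is the convex-order minimum among submeasures with its mass and mean (Beiglböck and Juillet, 2016). For Gaussian laws, conditioning on a convex set that preserves the mean is always a contraction in convex order (Hargé, 2004). Zonoid trimming describes which retained means are attainable (Koshevoy and Mosler, 1997). Multivariate contractions that need not be truncations are studied by Dworczak and Kolotilin (2024) and Kleiner et al. (2024), and we borrow their use of convex functions as multipliers for a convex-order constraint. Grünbaum's (1960) inequality, with its log-concave and $s$-concave forms, says that a sufficiently probable convex set contains the mean (Lovász and Vempala, 2007; Fradelizi et al., 2025). We know of no earlier existence theorem for convex truncations dominated by a general multivariate law, nor of volume bounds for them.

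We give one construction and three limits to it.

1. A convex residual replaces the residual product. This extends the existence, tilt and nesting properties of MPI to every dimension.
2. We find exactly how probable a set must be to be sure of containing a core. For $s$-concave laws the constant is explicit, and Grünbaum's inequality is the limit $c\downarrow0$.
3. For log-concave laws we prove lower bounds on volume that hold for all mean-preserving Borel sets. Compact convex cores match them exactly on the content scale, and match the order $\sqrt d$ of the logarithmic volume ratio.
4. For $d\ge2$, neither restricted shapes nor scan calibration can accompany the extension.

All distributions are assumed to have a Lebesgue density and a finite mean. The volume bounds also require log-concavity. Apart from the remarks on tolerance regions and Corollary 1, the results concern population regions.

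Section 2 defines the targets, and Section 3 gives the loss. Sections 4–6 treat placement, volume and shape. Section 7 lists what remains open. The supplement contains all proofs.

## 2 Fixed-Content Region Targets

Let $Y\sim P$ take values in $\mathbb R^d$, with density $f$ and finite mean $\mu$. Fix $c\in(0,1)$. Let $\mathcal C$ be the class of convex Lipschitz functions on $\mathbb R^d$.

A *trimming* of content $c$ is a measurable $w:\mathbb R^d\to[0,1]$ with $\mathbb E w(Y)=c$. Trimmings that agree almost surely are identified. Write $v\preceq w$ when
$$
\mathbb E\{v(Y)\psi(Y)\}\le \mathbb E\{w(Y)\psi(Y)\}\qquad\text{for all }\psi\in\mathcal C .
$$
Every finite convex function is an increasing limit of members of $\mathcal C$, so this is the usual convex order between the retained laws. Affine test functions show that it forces equal contents and equal retained means. A set $K$ is a *core* of content $c$ if $\mathbf 1_K\preceq c$. Table 1 lists the three targets that we compare.

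**Table 1. Three regions of content $c$.**

| Target | Requirement besides $P(K)=c$ | Infimum of volume |
|---|---|---|
| Highest density (Hyndman, 1996) | Least volume | $V_{\rm HD}(c)$ |
| Mean-preserving Borel set | $\mathbb E(Y\mid Y\in K)=\mu$ | $V_{\rm MP}(c)$ |
| Compact convex core | $\mathbb E\{\psi(Y)\mid Y\in K\}\le\mathbb E\psi(Y)$ for all convex $\psi$ | $V_{\rm core}(c)$ |

Every core is mean-preserving, so $V_{\rm HD}(c)\le V_{\rm MP}(c)\le V_{\rm core}(c)$.

The multivariate theory is governed by a univariate index. For an integrable real variable $X$ with left-continuous quantile function $Q$, set
$$
M_c(u)=\frac1c\int_u^{u+c}Q(t)\,dt,\qquad
u_c(X)=\max\{u\in[0,1-c]:M_c(u)\le\mathbb EX\}.
$$
Suppose that $Q$ is continuous and strictly increasing. Then $u=u_c(X)$ is the unique solution of $M_c(u)=\mathbb EX$, it lies in $(0,1-c)$, and $[Q(u),Q(u+c)]$ is the MPI of $X$.

The following classical comparison underlies the univariate results cited above.

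**Proposition 1 (Chord comparison).** *Let $X$ be integrable, and let $a<b$ satisfy $\Pr(a\le X\le b)=c$. Let $W\in[0,1]$ be a random variable with $\mathbb EW=c$ and $\mathbb E(WX)=\mathbb E\{X\mathbf 1(a\le X\le b)\}$. If $h$ is convex on an open interval containing $a$, $b$ and the values of $X$, then*
$$
\mathbb E\{h(X)\mathbf 1(a\le X\le b)\}\le\mathbb E\{Wh(X)\}.
$$

The choice $W=c$ shows that the MPI is a core.

## 3 The Convex-Residual Loss

The residual product $(y-a)(y-b)$ is the function $y^2$ plus an affine term. We allow the added term to be any convex function.

Fix a strictly convex $g:\mathbb R^d\to[0,\infty)$ with $\mathbb Eg(Y)<\infty$ and $g(y)/|y|\to\infty$ as $|y|\to\infty$. With a finite second moment, take $g(y)=|y|^2$. In general, take $g(y)=(1+|y|^2)^{1/2}+G(|y|)$, where $G$ is the increasing convex superlinear function given by de la Vallée-Poussin's criterion.

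Let $\Omega$ be the interior of the convex hull of the support of $P$. Define
$$
\mathcal E_g=\{\varphi:\Omega\to\mathbb R:\ \varphi-g\text{ is convex}\}.
$$
With the check function $\rho_\tau(r)=r\{\tau-\mathbf 1(r<0)\}$, a trimming $w$ defines the risk
$$
R_w(\varphi)=\mathbb E\,\rho_{w(Y)}\{\varphi(Y)\}.
$$

The variable level $w$ plays the part of the tilt. To see this, take $d=1$, $\mathbb EY^2<\infty$ and $\varphi(y)=(y-a)(y-b)$. If $w$ has retained mean $\mu+\delta$, then
$$
R_w(\varphi)=\mathbb E\rho_c\{(Y-a)(Y-b)\}-c\delta(a+b)+\text{constant}.
$$
This is the MTI risk up to a constant. The level $w\equiv c$ gives the MPI risk.

The first theorem identifies the region selected by the enlarged problem.

**Theorem 1 (Identification of the convex-residual target).** *Let $w$ be a trimming of content $c$ with $\varepsilon\le w\le1-\varepsilon$ for some $\varepsilon>0$. Then $R_w$ attains its minimum on $\mathcal E_g$. For every minimizer $\varphi$, the closure $K$ of $\{\varphi\le0\}$ is compact and convex, and*
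$$
P(K)=c,\qquad \mathbf 1_K\preceq w .
$$
*Up to $P$-null sets, all minimizers give the same $K$. In particular, $w\equiv c$ gives a compact convex core of content $c$.*

Constant perturbations of $\varphi$ yield the content equation, and linear perturbations yield the mean equation. The remaining convex perturbations yield the convex-order inequalities.

The next theorem extends the description of the whole MTI family and of the nested MPI path. A trimming $w$ is *minimal* if $v\preceq w$ implies $v=w$ almost surely.

**Theorem 2 (Minimal trimmings and nested cores).**

1. *For every trimming $w$ there is a closed convex set $K$ with $\mathbf 1_K\preceq w$.*
2. *The minimal trimmings of content $c$ are exactly the indicators of convex sets of probability $c$.*
3. *There are nested closed convex cores $K_c$ of content $c$, $0<c<1$, whose conditional laws increase with $c$ in convex order.*

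Part 3 can be applied to $P(\cdot\mid K)$, where $K$ is a compact convex core of content $c_0<1$. This gives a nested path of compact cores of $P$ for all $c\le c_0$.

## 4 Placement of Cores

Theorem 1 gives no bound on the size of a core. To obtain one, we ask which sets must contain a core. The answer is the smallest MPI lower-tail index among convex statistics,
$$
\eta_c(P)=\inf_{\psi\in\mathcal C}u_c\{\psi(Y)\}.
$$

**Theorem 3 (Exact placement threshold).** *Let $0\le\eta\le1-c$. Every Borel set $A$ with $P(A)\ge1-\eta$ contains a core of content $c$ if and only if $\eta\le\eta_c(P)$. In that case the core can be taken to be $A\cap C$ with $C$ closed and convex.*

Concavity of $P$ makes the threshold explicit. Put $q_s(u)=(u^s-1)/s$ for $s\ne0$, and $q_0(u)=\log u$. An $s$-concave law satisfies
$$
q\{P(\lambda A_1+(1-\lambda)A_2)\}\ge\lambda q\{P(A_1)\}+(1-\lambda)q\{P(A_2)\}\tag{4.1}
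$$
with $q=q_s$, for $0<\lambda<1$ and convex sets $A_1,A_2$ of positive probability. For $s\le1/d$, a law is $s$-concave exactly when it has an $s/(1-sd)$-concave density (Borell, 1975). Thus $s=0$ gives the log-concave laws, $s=1/d$ gives the uniform laws on convex bodies, and $s=-1/\nu$ includes the multivariate $t_\nu$ laws. Gaussian laws satisfy (4.1) with the standard Normal quantile function $q=\Phi^{-1}$ (Ehrhard, 1983).

For $s>-1$ and $U$ uniform on $(0,1)$, let $\eta_{c,s}=u_c\{q_s(U)\}$. This is the unique root in $(0,1-c)$ of
$$
(\eta+c)^{1+s}-\eta^{1+s}=c\quad(s\ne0),\qquad
(\eta+c)\log(\eta+c)=\eta\log\eta\quad(s=0).\tag{4.2}
$$

**Theorem 4 (A Grünbaum inequality at fixed content).** *Let $-1<s\le1/d$.*

1. *If $P$ is $s$-concave, then $\eta_c(P)\ge\eta_{c,s}$.*
2. *There is an $s$-concave law on $\mathbb R^d$ such that, for every $\eta\in(\eta_{c,s},1-c]$, some half-space of probability $1-\eta$ contains no mean-preserving set of content $c$.*
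3. *If $P$ is Gaussian, then $\eta_c(P)=(1-c)/2$.*

The obstruction in part 2 involves a single linear statistic. In the worst case, the full convex-order requirement therefore needs no more room than one mean equation.

As $c\downarrow0$, $\eta_{c,s}$ tends to $(1+s)^{-1/s}$, or to $1/e$ when $s=0$. A convex set that contains a core also contains $\mu$. The limit thus recovers the Grünbaum constants stated in Fradelizi et al. (2025, Theorem 1.4).

## 5 Minimum-Volume Mean-Preserving Regions

In this section $P$ is log-concave. Write $p_c=1-\eta_{c,0}$. The first result measures the cost of mean preservation on the content scale.

**Theorem 5 (Exact content cost).** *In every dimension, every log-concave law satisfies*
$$
V_{\rm core}(c)\le V_{\rm HD}(p_c).
$$
*Conversely, for every $p\in(0,p_c)$,*
$$
\sup_{d\ge1}\ \sup_{P\text{ log-concave on }\mathbb R^d}\ \frac{V_{\rm MP}(c)}{V_{\rm HD}(p)}=\infty .
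$$

The worst ratio is at most one at $p_c$ and infinite at every lower level. For example, a 90% core always fits in the highest-density region of content $p_{0.9}\approx0.9804$. No constant multiple of the volume of the 98% region suffices in all dimensions. Changing the loss cannot help, because the lower bound allows arbitrary Borel sets chosen with full knowledge of $P$.

We next compare regions of equal content in a given dimension. Let $\Gamma_d^{\rm MP}(c)$ and $\Gamma_d^{\rm core}(c)$ be the suprema of $V_{\rm MP}(c)/V_{\rm HD}(c)$ and $V_{\rm core}(c)/V_{\rm HD}(c)$ over log-concave laws on $\mathbb R^d$. Write $z_p=\Phi^{-1}(p)$, and let $\gamma_d(p)$ be the $p$-quantile of the Gamma$(d,1)$ law.

For $\tau\in[-\infty,\infty)$, let $Z_\tau$ be a standard Normal variable conditioned to exceed $\tau$. Let $x_\tau$ be its $c$-quantile and $[a_\tau,b_\tau]$ its MPI. Set
$$
\kappa_-(c)=\sup_\tau\,(b_\tau-x_\tau),\qquad \kappa_+(c)=z_{p_c}-z_c .
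$$
The choice $\tau=-\infty$ gives $\kappa_-(c)\ge z_{(1+c)/2}-z_c>0$.

**Theorem 6 (Volume cost at equal content).** *For every $d$,*
$$
\Gamma_d^{\rm MP}(c)\le\Gamma_d^{\rm core}(c)\le\{\gamma_d(p_c)/\gamma_d(c)\}^d .
$$
*For fixed $c$,*
$$
\kappa_-(c)\le\liminf_{d\to\infty}\frac{\log\Gamma_d^{\rm MP}(c)}{\sqrt d}
\le\limsup_{d\to\infty}\frac{\log\Gamma_d^{\rm core}(c)}{\sqrt d}\le\kappa_+(c).
$$
*As $c\uparrow1$, both $\kappa_-(c)$ and $\kappa_+(c)$ equal $\{1+o(1)\}(\log L)/\sqrt{2L}$, where $L=\log\{1/(1-c)\}$.*

The scale $\sqrt d$ is that of the largest possible fluctuations of $\log f(Y)$ (Bobkov and Madiman, 2011; Fradelizi, Madiman and Wang, 2016). In our examples $\log f$ is affine on the support. A mean-preserving set must then preserve the mean of $\log f(Y)$, which forces it to reach into a region of much lower density.

**Table 2. Constants in Theorems 5 and 6, rounded.**

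| $c$ | $p_c$ | $z_{(1+c)/2}-z_c$ (a lower bound for $\kappa_-$) | $\kappa_+(c)$ |
|---|---|---|---|
| 0.80 | 0.954 | 0.44 | 0.84 |
| 0.90 | 0.9804 | 0.36 | 0.78 |
| 0.95 | 0.9915 | 0.32 | 0.74 |
| 0.99 | 0.9987 | 0.25 | 0.68 |

## 6 Shape Restrictions and Scan Calibration

The loss in Section 3 is minimized over an infinite-dimensional class. The next theorem shows that the resulting freedom of shape is necessary.

**Theorem 7 (All convex shapes are needed).** *Let $d\ge2$ and fix $c$. Let $\mathcal K$ be a family of closed convex sets that contains a core of content $c$ for every law with a density and bounded support. Then every convex body is a Hausdorff limit of members of $\mathcal K$.*

This excludes ellipsoids, which are the regions given by positive definite quadratic residuals. It also excludes boxes and polytopes with a bounded number of facets.

Scan calibration chooses a count $k$ so that, with confidence $1-\alpha$, every interval holding $k$ observations has content at least $c$. The family of intervals thus both contains cores and can be calibrated. In higher dimensions these two properties are incompatible.

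**Corollary 1 (No distribution-free retained count).** *Let $d\ge2$, and let $\mathcal K$ be as in Theorem 7. For every $n$ there is a law with a density and bounded support under which, almost surely, some $K\in\mathcal K$ contains all $n$ iid observations and has $P(K)<c$.*

Other tolerance constructions remain available. If $P$ is log-concave, Theorems 3 and 4 show that any convex tolerance region of content $p_c$ and confidence $1-\alpha$ contains a convex core of content $c$ with that confidence. On the line, a closed tolerance interval of content $p_c$ therefore covers the population MPI with the same confidence.

## 7 Discussion

The population theory of the mean-preserving interval extends to every dimension once intervals are replaced by convex sets. A check loss still selects a bounded region of exact content whose conditional law is a contraction. For log-concave laws, the worst-case price is exactly an increase of highest-density content from $c$ to $p_c$. At equal content, the worst-case volume factor is exponential in $\sqrt d$. Both costs are already forced by mean preservation alone.

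Some questions remain open. We have not determined the constant multiplying $\sqrt d$ at fixed $c$. For $d\ge2$ cores need not be unique, and we do not claim that the region of Theorem 1 or the path of Theorem 2 attains the volume bounds. Rates for estimating a core from data are also not addressed. Corollary 1 shows that certifying the content of such an estimate needs a device other than a distribution-free scan over the whole family, such as sample splitting.

## Supplement: Proofs

The boundary of a convex set is Lebesgue-null, and hence $P$-null. In particular, $P(\Omega)=1$. We write $\mathbb B(x,r)$ for a closed ball and omit the argument $Y$ in expectations.

### S1 Univariate comparisons

**Proof of Proposition 1.** Let $l$ be the affine function that agrees with $h$ at $a$ and $b$. Then $h-l\le0$ on $[a,b]$, and $h-l\ge0$ elsewhere. Hence
$$
W\,(h-l)(X)\ge\mathbf 1(a\le X\le b)\,(h-l)(X).
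$$
The right side is bounded. Take expectations and add the identity $\mathbb E\{Wl(X)\}=\mathbb E\{l(X)\mathbf 1(a\le X\le b)\}$. ∎

**Continuity of the MPI.** Suppose that the $X_n$ are uniformly integrable and converge in law to $X$, whose quantile function is continuous and strictly increasing. The quantile functions then converge locally uniformly on $(0,1)$ and in $L^1(0,1)$. The functions $M_c$ converge uniformly to a strictly increasing limit, and the means converge. Thus $u_c(X_n)\to u_c(X)\in(0,1-c)$, and the MPI endpoints converge.

### S2 Proof of Theorem 1

*Existence.* Since $R_w(g)<\infty$ and $R_w(\varphi)\ge\varepsilon\mathbb E|\varphi|$, there is a minimizing sequence with $\mathbb E|\varphi_n|\le m<\infty$. We show that it is bounded at each $x\in\Omega$.

Choose support points $z_1,\dots,z_N$ of $P$ and $r>0$ such that $\mathbb B(x,2r)\subset\operatorname{conv}\{z_i\}$. Each set $\mathbb B(z_i,r)\cap\Omega$ has positive probability $\pi_i$. It therefore contains a point $y_{i,n}$ with $|\varphi_n(y_{i,n})|\le m/\pi_i$. Comparing support functions gives $\mathbb B(x,r)\subset\operatorname{conv}\{y_{i,n}\}$. Hence $\varphi_n\le\max_i m/\pi_i$ on $\mathbb B(x,r)$. The sequence is thus bounded above on every compact subset of $\Omega$.

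For a lower bound, fix a closed ball $B\subset\Omega$ with $P(B)>0$. Choose $y_n\in B$ with $|\varphi_n(y_n)|\le m/P(B)$. For a small $t>0$ not depending on $n$, the points $x_n=y_n+t(y_n-x)$ remain in a compact subset of $\Omega$. Convexity gives
$$
t\varphi_n(x)\ge(1+t)\varphi_n(y_n)-\varphi_n(x_n),
$$
and the right side is bounded below.

A pointwise bounded sequence of finite convex functions on an open convex set has a subsequence converging locally uniformly to a finite convex function (Rockafellar, 1970, Theorem 10.9). Applied to $\varphi_n-g$, this gives a limit $\varphi\in\mathcal E_g$. The loss is nonnegative, so Fatou's lemma shows that $\varphi$ is a minimizer.

*Geometry.* Let $\varphi$ be any minimizer. The convex function $\varphi-g$ has an affine minorant, and $g$ is superlinear. The convex set $\{\varphi\le0\}$ is therefore bounded. By strict convexity, $\varphi<0$ at its interior points. Thus $\{\varphi=0\}$ is null, and $\mathbf 1_K=\mathbf 1(\varphi<0)$ almost surely.

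*Convex order.* For $\psi\in\mathcal C$ and $t>0$, the function $\varphi+t\psi$ belongs to $\mathcal E_g$. The quotient $t^{-1}\{\rho_w(\varphi+t\psi)-\rho_w(\varphi)\}$ is bounded in absolute value by the integrable function $|\psi|$. As $t\downarrow0$, it converges almost surely to $(w-\mathbf 1_K)\psi$. Minimality and dominated convergence give
$$
\mathbb E\{(w-\mathbf 1_K)\psi\}\ge0 .
$$
This says that $\mathbf 1_K\preceq w$. Taking $\psi=\pm1$ gives $P(K)=c$.

*Uniqueness.* The function $\rho_\tau$ is convex, and its midpoint inequality is strict for arguments of opposite signs. If two minimizers had opposite signs with positive probability, their average would lie in $\mathcal E_g$ and have smaller risk. ∎

### S3 Proof of Theorem 2

We use the following form of Blaschke selection. Let $K_n$ be closed convex sets whose probabilities are bounded away from zero. They all meet a fixed ball. Along a subsequence, the 1-Lipschitz functions $\operatorname{dist}(\cdot,K_n)$ therefore converge locally uniformly to a convex function $D\ge0$. Put $K=\{D=0\}$.

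A point outside $K$ is eventually outside $K_n$. Now suppose that $\mathbb B(x,r)\subset K$ and $x\notin K_n$. Separation gives a point of $\mathbb B(x,r)$ at distance at least $r$ from $K_n$, which is impossible for large $n$. Hence $\mathbf 1_{K_n}\to\mathbf 1_K$ outside the null set $\partial K$.

*Part 1.* Apply Theorem 1 to $w_n=(1-1/n)w+c/n$, obtaining $\mathbf 1_{K_n}\preceq w_n$. Select a limit $K$. Dominated convergence gives $\mathbf 1_K\preceq w$.

*Part 2.* By part 1, a minimal trimming is the indicator of a convex set. Conversely, suppose that $v\preceq\mathbf 1_K$ with $K$ convex. The test function $\operatorname{dist}(\cdot,K)$ shows that $v=0$ almost surely outside $K$. Equality of contents then gives $v=\mathbf 1_K$ almost surely.

*Part 3.* Fix $n$ and put $K^n_1=\mathbb R^d$. For $j=2^n,\dots,2$, let $K^n_{(j-1)/2^n}$ be the core of content $(j-1)/j$ that Theorem 1 gives for the law $P(\cdot\mid K^n_{j/2^n})$. It lies in the closed convex hull of the support of that law, and hence in $K^n_{j/2^n}$. These sets have the required properties on the grid of mesh $2^{-n}$.

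Diagonal selection gives a limit $K_c$ for every dyadic $c$. The limits are nested because the distance functions are ordered. The content equations and convex-order inequalities pass to the limit by dominated convergence. For any other $c$, let $K_c$ be the intersection of the $K_{c'}$ over dyadic $c'>c$, and apply dominated convergence again. ∎

### S4 Proofs of Theorems 3 and 4

For $\psi\in\mathcal C$, let $Q$ be the quantile function of $\psi(Y)$, and define $M_c$ from $Q$. Rank points by $\psi$ and break ties by the first coordinate:
$$
U(y)=\Pr\{\psi(Y)<\psi(y)\}+\Pr\{\psi(Y)=\psi(y),\ Y_1\le y_1\}.
$$
Since $Y_1$ has no atoms, $U(Y)$ is uniform on $(0,1)$, and $\psi(Y)=Q\{U(Y)\}$ almost surely.

**Proof of Theorem 3.** Suppose first that $\eta>\eta_c(P)$. Choose $\psi$ with $M_c(\eta)>\mathbb E\psi$. The set $A=\{U>\eta\}$ has probability $1-\eta$. Every $K\subset A$ of probability $c$ satisfies
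$$
\mathbb E(\psi\mathbf 1_K)\ge\int_\eta^{\eta+c}Q>c\,\mathbb E\psi ,\tag{S.1}
$$
so it is not a core.

Now suppose that $\eta\le\eta_c(P)$ and $P(A)\ge1-\eta$. The set
$$
\mathcal W=\{w:0\le w\le\mathbf 1_A,\ \mathbb Ew=c\}
$$
is convex and weak-$*$ compact in $L^\infty(P)$.

Fix $\psi\in\mathcal C$. The set $A\cap\{U\le\eta+c\}$ has probability at least $c$, so it has a subset $B$ of probability exactly $c$. Monotonicity of $Q$ and the inequality $\eta\le u_c\{\psi(Y)\}$ give
$$
\mathbb E(\psi\mathbf 1_B)\le\int_\eta^{\eta+c}Q\le c\,\mathbb E\psi .\tag{S.2}
$$
Thus each single convex inequality is satisfied by some member of $\mathcal W$.

Next take $\psi_1,\dots,\psi_N\in\mathcal C$. The vectors $(\mathbb E\{(w-c)\psi_i\})_{i\le N}$, $w\in\mathcal W$, form a compact convex set. If this set missed $(-\infty,0]^N$, separation would give $\lambda_i\ge0$ such that
$$
\mathbb E\Big\{(w-c)\sum_i\lambda_i\psi_i\Big\}>0\qquad\text{for all }w\in\mathcal W .
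$$
This contradicts (S.2) for $\psi=\sum_i\lambda_i\psi_i$. Every finite collection of the inequalities can therefore be satisfied. Each inequality defines a weak-$*$ closed set, so compactness gives $w\in\mathcal W$ with $w\preceq c$.

If $P(A)=c$, then $w=\mathbf 1_A$, and we take $C=\mathbb R^d$. Otherwise apply part 1 of Theorem 2 to $w$ under the law $P(\cdot\mid A)$. It gives a closed convex $C$ with $\mathbf 1_{A\cap C}\preceq w\preceq c$ under $P$. ∎

**Proof of Theorem 4.** The lower bounds follow the Jensen proof of Grünbaum's inequality in Fradelizi et al. (2025), with Proposition 1 in place of Jensen's inequality. The comparison involved is the convex transform order of van Zwet (1964).

Let (4.1) hold with $q=q_s$ or $q=\Phi^{-1}$. Fix $\psi\in\mathcal C$ and $u_1,u_2\in(0,1)$. The convex sets $A_i=\{\psi\le Q(u_i)\}$ have probabilities at least $u_i$. On $\lambda A_1+(1-\lambda)A_2$ we have
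$$
\psi\le t:=\lambda Q(u_1)+(1-\lambda)Q(u_2).
$$
By (4.1), $q\{P(\psi\le t)\}\ge\lambda q(u_1)+(1-\lambda)q(u_2)$. It follows that
$$
Q\big[q^{-1}\{\lambda q(u_1)+(1-\lambda)q(u_2)\}\big]\le t .
$$
Hence $h=Q\circ q^{-1}$ is convex. Let $\eta=u_c\{q(U)\}$. Apply Proposition 1 to $X=q(U)$, its MPI and $W=c$. This gives $\int_\eta^{\eta+c}Q\le c\int_0^1Q$, so $u_c\{\psi(Y)\}\ge\eta$. This proves part 1.

For a Gaussian law the same argument gives $\eta=(1-c)/2$, by symmetry. Every nonconstant linear $\psi$ attains this value. This proves part 3.

For part 2, we construct an $s$-concave law with an affine statistic $X$ distributed as $q_s(U)$. If $s=0$, take independent unit exponential coordinates and $X=-Y_1$. If $s\ne0$, take the density proportional to $y_1^{1/s-d}$ on
$$
\{y:\ y_1\in J,\ |y_j|\le y_1\text{ for }j\ge2\},
$$
where $J=(0,1)$ for $s>0$ and $J=(1,\infty)$ for $s<0$. For $s=1/d$ this density is constant on a convex set. For $s<1/d$, its $s/(1-sd)$ power is linear on that set. The law is therefore $s$-concave by Borell's theorem.

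The density of $Y_1$ is proportional to $y_1^{1/s-1}$ on $J$. Thus $Y_1$ is distributed as $U^s$, and we take $X=(Y_1-1)/s$. For $\eta\in(\eta_{c,s},1-c]$, inequality (S.1) applies to $X$ and the half-space $\{X>q_s(\eta)\}$. Every subset of this half-space with probability $c$ strictly increases the mean of $X$. ∎

### S5 Proofs of Theorems 5 and 6

**Upper bound in Theorem 5.** Let $f$ be log-concave. For $0<t<\sup f$, the set $\{f=t\}$ lies in the boundary of the convex set $\{f\ge t\}$ and is null. A minimum-volume set $A$ of probability $p_c$ can therefore be taken to be a superlevel set, or the intersection of $\{f=\sup f\}$ with a half-space. It is convex with finite positive volume, so it is bounded. Replace it by its closure. By Theorems 3 and 4, it contains a compact convex core of content $c$.

**Upper bounds in Theorem 6.** It suffices to prove that, for $p>c$,
$$
V_{\rm HD}(p)/V_{\rm HD}(c)\le\{\gamma_d(p)/\gamma_d(c)\}^d .\tag{S.3}
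$$
We use a standard crossing comparison with the Gamma law.

The symmetric decreasing rearrangement of $f$ has the same function $V_{\rm HD}$. It is log-concave, by the Brunn–Minkowski inequality applied to superlevel sets. Under the rearranged law, $R=|Y|$ has a density equal to $r^{d-1}$ times a log-concave function. Moreover, $V_{\rm HD}(p)$ is proportional to the $d$th power of the $p$-quantile of $R$.

Let $R'$ be Gamma with shape $d$, scaled to have the same $c$-quantile $r_0$ as $R$. The ratio of the density of $R$ to that of $R'$ is log-concave. The set where this ratio is at least one is therefore a nonempty interval $I$.

The difference $\Delta=F_R-F_{R'}$ of distribution functions vanishes at $0$ and at $\infty$. It is nondecreasing on $I$ and strictly decreasing on each side of $I$. Thus $\Delta<0$ at positive points to the left of $I$, and $\Delta>0$ to the right of $I$. Since $\Delta(r_0)=0$, we get $\Delta\ge0$ on $[r_0,\infty)$. The $p$-quantile of $R$ is then at most that of $R'$, which proves (S.3).

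The central limit theorem gives $\gamma_d(p)=d+\{z_p+o(1)\}\sqrt d$. Taking $p=p_c$ in (S.3) yields the constant $\kappa_+(c)$.

**The lower-bound family.** Let $S(y)=y_1+\dots+y_d$. For $T\ge0$, let $P_T$ have density proportional to $e^{-S}$ on $\{y\in[0,\infty)^d:S(y)\ge T\}$. This law is log-concave. Under $P_T$, let $[s_-,s_+]$ be the MPI of $S$, and let $s_p$ be the $p$-quantile of $S$.

On the support, $1/f=Ce^S$ for a constant $C$. A mean-preserving set $K$ of content $c$ preserves the mean of $S$. Proposition 1 with $W=\mathbf 1_K$ and $h=\exp$ gives
$$
\operatorname{vol}(K)\ge C\,\mathbb E(e^S\mathbf 1_K)\ge C\,\mathbb E\{e^S\mathbf 1(s_-\le S\le s_+)\}=\frac{s_+^d-s_-^d}{d!}.
$$
The simplex $\{y\ge0:S\le s_p\}$ has probability $p$ and volume $s_p^d/d!$. Therefore
$$
\frac{V_{\rm MP}(c)}{V_{\rm HD}(p)}\ge\frac{s_+^d-s_-^d}{s_p^d}.\tag{S.4}
$$

**Lower bound in Theorem 5.** Fix $\varepsilon\in(0,1)$. For $d\ge2$, take $T=(d-1)/(1-\varepsilon)$ and $X=\varepsilon(S-T)$. On $x>0$, the density of $X$ is proportional to
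$$
\Big(1+\frac{x}{\varepsilon T}\Big)^{d-1}e^{-x/\varepsilon}.
$$
This expression is at most $e^{-x}$ and converges to $e^{-x}$ as $d\to\infty$. The variables $X$ are thus uniformly integrable and converge in law to a unit exponential variable.

By Section S1, their MPI endpoints and $p$-quantiles converge to
$$
a=-\log(\eta_{c,0}+c),\qquad b=-\log\eta_{c,0},\qquad x_p=-\log(1-p).
$$
Put $\theta=(1-\varepsilon)/\varepsilon$. Since $S/T=1+X/(\varepsilon T)$ and $d/(\varepsilon T)\to\theta$, the right side of (S.4) converges to
$$
(e^{\theta b}-e^{\theta a})\,e^{-\theta x_p}.
$$
If $p<p_c$, then $b>\max(a,x_p)$. This limit tends to infinity as $\varepsilon\downarrow0$, which completes the proof of Theorem 5. ∎

**Lower bound in Theorem 6.** Fix $\tau$. Take $T=d+\tau\sqrt d$ for large $d$, or $T=0$ if $\tau=-\infty$. Under $P_T$, the variables $(S-d)/\sqrt d$ converge in law to $Z_\tau$. Their second moments are bounded, since the conditioning event has probability bounded away from zero. By Section S1,
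$$
s_-=d+\{a_\tau+o(1)\}\sqrt d,\quad s_+=d+\{b_\tau+o(1)\}\sqrt d,\quad s_c=d+\{x_\tau+o(1)\}\sqrt d .
$$
Since $a_\tau<b_\tau$, we have $(s_-/s_+)^d\to0$. With $p=c$, the logarithm of the right side of (S.4) is therefore $\{b_\tau-x_\tau+o(1)\}\sqrt d$. Taking the supremum over $\tau$ gives $\kappa_-(c)$. In particular, $\kappa_-(c)\le\kappa_+(c)$.

**The constants as $c\uparrow1$.** Put $\beta=1-c=e^{-L}$. The Normal hazard rate $H(t)=\phi(t)/\{1-\Phi(t)\}$ satisfies $t\le H(t)\le t+1/t$ for $t>0$.

Let $\eta=\eta_{c,0}<\beta$. Equation (4.2) gives $\eta\log(1/\eta)\sim\beta-\eta$, and hence $\beta/\eta\sim\log(1/\eta)$. It follows that $\log(1/\eta)\sim L$ and $\log(\beta/\eta)=\log L+o(1)$. Also,
$$
\log(\beta/\eta)=\int_{z_c}^{z_{p_c}}H\ge z_c\,\kappa_+(c),\qquad z_c\sim\sqrt{2L}.
$$
Thus $\kappa_+(c)\le\{1+o(1)\}(\log L)/\sqrt{2L}$.

For the reverse bound, take $\tau=\sqrt L/\log L$. Since $1-\Phi(x_\tau)=\beta\{1-\Phi(\tau)\}$ and $\tau^2=o(L)$, we have $x_\tau\sim\sqrt{2L}$. Since $0\le b_\tau-x_\tau\le\kappa_+(c)\to0$, also $b_\tau\sim\sqrt{2L}$.

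The mean $m_\tau=H(\tau)$ of $Z_\tau$ lies in $[\tau,\tau+1/\tau]$. Put $\eta'=\Pr(Z_\tau>b_\tau)$. The two tails omitted by the MPI have equal first moments about the mean, so
$$
\eta'(b_\tau-m_\tau)\le\mathbb E\{(Z_\tau-m_\tau)\mathbf 1(Z_\tau>b_\tau)\}
=\mathbb E\{(m_\tau-Z_\tau)\mathbf 1(Z_\tau<a_\tau)\}\le\beta/\tau .
$$
Hence $\log(\beta/\eta')\ge\log\{\tau(b_\tau-m_\tau)\}=\{1+o(1)\}\log L$. On the other hand,
$$
\log(\beta/\eta')=\int_{x_\tau}^{b_\tau}H=\{1+o(1)\}\sqrt{2L}\,(b_\tau-x_\tau).
$$
Therefore $\kappa_-(c)\ge\{1+o(1)\}(\log L)/\sqrt{2L}$. This completes the proof of Theorem 6. ∎

### S6 Proofs of Theorem 7 and Corollary 1

**Proof of Theorem 7.** Strictly convex bodies are Hausdorff-dense among convex bodies. It is therefore enough to approximate a strictly convex body $B$. Choose coordinates so that $0$ is an interior point of $B$. Let $P_\varepsilon$ be uniform on $B\setminus(1-\varepsilon)B$, and let $K_\varepsilon\in\mathcal K$ be a core of content $c$ for $P_\varepsilon$.

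We first show that $K_\varepsilon\subset B$. Suppose that some $x\in\partial B$ is an interior point of $K_\varepsilon$. By strict convexity, some linear function $l$ is maximized over $B$ only at $x$. For small $t>0$, the cap $\{y\in B:l(y)>l(x)-t\}$ lies in $K_\varepsilon$. The convex function $\psi=\{l-l(x)+t\}_+$ then satisfies
$$
\mathbb E(\psi\mathbf 1_{K_\varepsilon})=\mathbb E\psi>c\,\mathbb E\psi ,
$$
contrary to the definition of a core. The interior of $K_\varepsilon$ thus misses $\partial B$. It is connected and meets the interior of $B$, so $K_\varepsilon\subset B$.

We next show that $\operatorname{dist}(x,K_\varepsilon)\to0$ as $\varepsilon\downarrow0$, for each $x\in\partial B$. If not, $K_\varepsilon$ misses a fixed open neighborhood $N$ of $x$ along some sequence $\varepsilon\downarrow0$. The laws $P_\varepsilon$ converge weakly to the cone measure $\sigma$ of $B$, that is, the radial projection onto $\partial B$ of the uniform law on $B$. This measure satisfies $\sigma(N)>0$.

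Along a further subsequence, $P_\varepsilon(\cdot\mid K_\varepsilon)$ converges weakly to a law $\nu$ on $\partial B$ with $\nu(N)=0$. All these laws are supported in $B$, so $\nu$ is smaller than $\sigma$ in convex order. By Strassen's (1965) theorem, there are random vectors $X\sim\nu$ and $X'\sim\sigma$ with $\mathbb E(X'\mid X)=X$. Every point of $\partial B$ is the unique maximizer over $B$ of a linear function, so $X'=X$ almost surely. Hence $\nu=\sigma$, a contradiction.

The functions $\operatorname{dist}(\cdot,K_\varepsilon)$ are 1-Lipschitz, so they tend to zero uniformly on $\partial B$. By convexity they do so on all of $B$. Together with $K_\varepsilon\subset B$, this gives Hausdorff convergence. ∎

**Proof of Corollary 1.** Let $P$ be uniform on the shell $\{1-\varepsilon\le|y|\le1\}$. Let $A$ be the convex hull of the observations $y_1,\dots,y_n$. If a convex combination $x=\sum_i\lambda_iy_i$ lies in the shell, then
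$$
\sum_i\lambda_i|y_i-x|^2=\sum_i\lambda_i|y_i|^2-|x|^2\le2\varepsilon .
$$
The part of $A$ in the shell is thus covered by the balls $\mathbb B(y_i,\sqrt{2\varepsilon})$. Each ball projects radially into a spherical cap of radius $O(\sqrt\varepsilon)$. It therefore has probability $O(\varepsilon^{(d-1)/2})$, uniformly in $y_i$. Since $d\ge2$, we can choose $\varepsilon$ so that $P(A)<c$ for every sample from the shell.

Let $A_t=A+\mathbb B(0,t)$, and choose $t>0$ with $P(A_{2t})<c$. By Theorem 7, some $K\in\mathcal K$ is within Hausdorff distance $t$ of the convex body $A_t$. Comparing support functions gives $A\subset K\subset A_{2t}$. Thus $K$ contains the whole sample, and $P(K)<c$. ∎
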